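# Can the efficiency of pretrained Transformers be proved without the posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhu, Shi and Wang (2026) proved that a Transformer fitted to simulated tasks under a Gaussian score is semiparametrically efficient and yields Wald regions of asymptotically exact level. Their argument expands the posterior in a sieve of growing dimension and then shows that the network tracks its moments. We give a short proof in which the posterior plays no part. An integration by parts, one coordinate at a time, shows that any rule whose truncated risk reaches the information bound is efficient. It then suffices to exhibit one efficient Transformer and to apply Hoeffding's inequality. We obtain the theorem with the same orders of network size and pretraining sample size, and without one of its growth conditions.

*Keywords:* amortised inference, Bayes risk, semiparametric efficiency, Transformer, van Trees inequality

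## 1 Introduction

An efficient semiparametric estimator is usually built by hand from the efficient influence function (EIF) of its estimand. Yan, Zhu, Shi and Wang (2026), abbreviated YZSW below, showed that pretraining can replace this construction. They fit a Transformer to simulated datasets labelled with true parameter values. Their main result, Theorem 3, states that the fitted estimate is asymptotically normal with the efficient covariance, that the network estimates this covariance consistently, and that its Wald regions attain the nominal level.

As far as we know, theirs is the only proof. It analyses the posterior through a logarithmic Sobolev inequality, an expansion about the mode with boundary corrections, and a change of prior. It then builds a network for the posterior mode and its delta method covariance, and links the fitted network to the posterior by a localised risk bound. Yet the theorem does not mention the posterior, which suggests looking for a direct argument.

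We give such an argument.

- **Statistically,** we compare the risk with the information bound instead of the Bayes risk. The difference is asymptotically a sum of two nonnegative terms, which measure the errors of the two outputs (Theorem 1). This holds for a truncated loss, so Hoeffding's inequality is enough for generalisation.
- **Computationally,** any efficient Transformer can now serve as the comparator (Theorem 2). Ours matches moments, with no penalty and no projection onto an $\ell_1$ ball. Its covariance output only has to be consistent, and comes from the Stone–Weierstrass theorem. The network does not sort, differentiate the estimand or invert an information matrix.
- **As a result,** we obtain the full theorem (Theorem 3), with the condition $K^{3\vee2a}=o(N)$ on the sieve dimension relaxed to $K^3=o(N)$. The efficiency of the posterior moments becomes a short corollary.

Section 2 fixes the framework, Section 3 states the results and Section 4 discusses their scope. The supplementary material contains related work, formal assumptions and all proofs. No result of YZSW is assumed.

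## 2 Framework and methodology

### 2.1 Problem setup

We work in the setting of YZSW. An observation $Z$, with $d$ continuous coordinates, has a law $P$ in the nonparametric model $\mathcal P$ of Section B.2. A query $q=(k,u)\in\mathcal Q$ consists of a family $k$ from a finite set and an argument $u$ from a compact Euclidean set $\mathcal U_k$. It selects an estimand $\beta_q(P)\in\mathbb R^{d_k}$, with EIF $\psi_{P,q}$ and efficiency bound $V_q^\star(P)=E_P(\psi_{P,q}\psi_{P,q}^\top)$. Limits are taken as the evaluation sample size $N$ grows, and the priors and the evaluation distribution may depend on $N$.

### 2.2 Pretraining and inference procedure

**Step 1: Simulate tasks.** A task consists of $(P,q,n)\sim\pi_P\otimes\pi_q\otimes\pi_n$ and a sample $\mathcal D_n=(Z_1,\dots,Z_n)\sim P^{\otimes n}$. The law $\pi_n$ is carried by finitely many sizes $n\asymp N$, and $\pi_n(N)$ is bounded away from zero. Write $\pi=\pi_P\otimes\pi_q$. The pretraining set $\mathcal T$ comprises $T$ independent tasks.

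**Step 2: Fit the network.** A *statistic* is a function of $(\mathcal D_n,q)$. A *rule* is a pair of statistics $f=(f^\beta,f^V)$ with $v_-I\preceq f^V\preceq v_+I$, for fixed $0<v_-<v_+$. Its loss on a task is

$$\ell_f=\tfrac12\log\det f^V+\tfrac12U_f^\top(f^V)^{-1}U_f,\qquad U_f=\sqrt n\{f^\beta-\beta_q(P)\}.\tag{2.1}$$

Let $\mathcal F_{\rm TF}$ be the class of single-head Transformers in Section B.1, whose depth $L$, widths $d_e,d_f$ and weight bound $W$ satisfy

$$C_*\log^2N\le L\lesssim\log^2N,\qquad C_*K\log^dN\le d_e,d_f\lesssim K\log^dN,\qquad N^{C_*}\le W\le N^{O(1)}.\tag{2.2}$$

Here $K$ is the sieve dimension of the prior and $C_*$ is a sufficiently large constant. As in YZSW, the class has $O(K^2\log^{2d+2}N)$ parameters. With $\hat R_T(f)$ the average of $\ell_f$ over $\mathcal T$, the fitted network $\hat f\in\mathcal F_{\rm TF}$ satisfies

$$\hat R_T(\hat f)\le\inf_{f\in\mathcal F_{\rm TF}}\hat R_T(f)+\epsilon_{\rm opt}.\tag{2.3}$$

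**Step 3: Evaluate.** Independently of $\mathcal T$, let $(P,q)\sim\nu$ and $\mathcal D_N\sim P^{\otimes N}$, and denote the joint law by $\Pr_\nu$. Put $(\hat\beta,\hat V)=\hat f(\mathcal D_N,q)$ and

$$\hat{\mathcal C}_N=\{\beta:N(\hat\beta-\beta)^\top\hat V^{-1}(\hat\beta-\beta)\le\chi^2_{d_k,1-\alpha}\}.$$

## 3 Theoretical results

Unless marked otherwise, $E$ and $\Pr$ refer to one task drawn as in Step 1. For this task, let $\mathbb P_n$ be the empirical measure and write

$$\mathbb G_n=\sqrt n(\mathbb P_n-P),\qquad\psi=\psi_{P,q},\qquad V=V_q^\star(P),\qquad\Delta=\mathbb G_n\psi.$$

A rule is efficient when $U_f-\Delta$ and $f^V-V$ tend to zero in probability.

### 3.1 The pretraining risk and efficiency

The prior draws a density proportional to $\exp(\sum_{j\le K}\theta_jb_j+g)$, where $(b_j)$ is a trigonometric basis and $g$ is a remainder. We use the following conditions of YZSW, which Section C states precisely.

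**Assumptions (informal)**

- (A1) The estimands are smooth and have an integral representation.
- (A2) The eigenvalues of $V$ lie in $[v_-,v_+]$.
- (A3) The remainder $g$ is negligible at the scale $N^{-1/2}$.
- (A4) Given $g$, the vector $\theta$ has a truncated Gaussian law with scales $\sigma j^{-a}$, reweighted by a bounded density whose logarithm is $L_N$-Lipschitz, where $L_N=o(\sqrt N)$.
- (A5) The divergence $\chi^2(\nu\,\|\,\pi)$ is bounded.

Take a level $M=M_N$ with

$$M\to\infty,\qquad M(1+L_N)=o(\sqrt N),\tag{3.1}$$

and let $\bar x$ be the projection of a vector $x$ onto the Euclidean ball of radius $M$. Replacing $U_f$ by $\bar U_f$ in (2.1) defines a truncated loss $\bar\ell_f\le\ell_f$. Set

$$\bar R(f)=E\bar\ell_f,\qquad R^\star=\tfrac12E(\log\det V+d_k).$$

**Theorem 1 (Risk identity).** *Assume (A1)–(A4), (3.1), $K\to\infty$ and $K^3=o(N)$. Every sequence of rules with $\bar R(f)=O(1)$ satisfies, with $A=(f^V)^{-1}$,*

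$$2\{\bar R(f)-R^\star\}=E\{(\bar U_f-\Delta)^\top A(\bar U_f-\Delta)\}+E\{\operatorname{tr}(AV)-\log\det(AV)-d_k\}+o(1).\tag{3.2}$$

*Consequently, $\bar R(f)\le R^\star+o(1)$ if and only if $E\|\bar U_f-\Delta\|^2+E\|f^V-V\|_F^2\to0$.*

Thus one number certifies the efficiency of both outputs, however the rule was obtained. The lemmas behind (3.2) also recover Theorem 1 of YZSW, which we do not use later.

**Corollary 1 (Posterior moments).** *Assume (A1), (A3)–(A5), $K\to\infty$ and $K^3=o(N)$. Let $m_\pi$ and $S_\pi/N$ be the posterior mean and covariance of $\beta_q(P)$ given $(\mathcal D_N,q)$. Then $\sqrt N\{m_\pi-\beta_q(P)\}-\Delta$ and $S_\pi-V$ tend to zero in $\Pr_\nu$-probability.*

### 3.2 Efficiency of the pretrained Transformer

To apply Theorem 1 to $\hat f$, we need one member of the class that reaches $R^\star$.

**Theorem 2 (An efficient Transformer).** *Assume (A1)–(A4), $K\to\infty$ and $K^3=o(N)$. There are deterministic $f^\circ\in\mathcal F_{\rm TF}$ with $E\|U_{f^\circ}-\Delta\|^2+E\|f^{\circ V}-V\|_F^2\to0$.*

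The fitted network does essentially as well as $f^\circ$ on the pretraining set, and a uniform law of large numbers carries this comparison over to $\bar R$.

**Theorem 3 (Efficient amortised inference).** *Assume (A1)–(A5), $K\to\infty$, $K^3=o(N)$, $K^2\log^{2d+7}N=o(T)$ and $\epsilon_{\rm opt}\to0$. If $\hat f$ satisfies (2.3), then the following limits hold in $\Pr_\nu$-probability.*

1. *$\sqrt N\{\hat\beta-\beta_q(P)-\mathbb P_N\psi_{P,q}\}\to0$ and $\hat V-V_q^\star(P)\to0$.*
2. *The bounded Lipschitz distance between $\mathcal N\{0,V_q^\star(P)\}$ and the law of $\sqrt N\{\hat\beta-\beta_q(P)\}$ given $(P,q,\mathcal T)$ tends to zero.*
3. *$\Pr_\nu\{\beta_q(P)\in\hat{\mathcal C}_N\mid P,q,\mathcal T\}\to1-\alpha$ for every $\alpha\in(0,1)$.*

This contains Theorem 3 of YZSW. They assume $K^{3\vee2a}=o(N)$ and $r_N\to0$, where $r_N$ is a sum of nonnegative terms that include $K^2\log^{2d+7}(NT)/T$ and $\epsilon_{\rm opt}$.

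**Remark 1.** The condition $K^{2a}=o(N)$, which is the binding one when $a>3/2$, makes the prior flat at the sampling scale in all $K$ directions. We need flatness only in each fixed direction, because a fixed number of basis functions approximates the EIF to any given accuracy.

## 4 Discussion

The proof separates three facts: a rule that reaches the information bound is efficient, the class contains such a rule, and empirical risk minimisation does as well. Only the second depends on what a Transformer can compute.

Our use of compactness makes the argument qualitative. It does not give the rate at which $\hat f$ approaches the posterior moments, which is Theorem 2 of YZSW. Nor does it address their separate results for a fixed population. A modulus of continuity for the EIF might lead to a quantitative form of (3.2).

---

# Supplementary material

Section A reviews related work. Sections B and C specify the architecture, the prior and the assumptions. Sections D and E prove the results of Sections 3.1 and 3.2.

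## A Related work

**Theory of neural estimators.** Rödder, Hentschel and Engelke (2025) decompose the risk of simulation-trained estimators in parametric models. Li and Tang (2026) prove oracle inequalities for jointly learned summaries and posteriors. Jiang, Wang and Yang (2026) establish parametric efficiency of Deep Sets estimators, using saddlepoint and Laplace expansions of the optimal decoder. The closest work is YZSW, to whom the framework and the main theorem are due.

**Information inequalities.** Lemma D.2 adapts the identity behind the van Trees inequality (van Trees, 1968; Gill and Levit, 1995; Gassiat and Stoltz, 2024). Lenstra (2005) explains such inequalities through Pythagoras' theorem. The principle that attaining an information bound forces asymptotic linearity goes back to Hájek (1972). Rosa (2026) uses the related method of Stein to prove semiparametric Bernstein–von Mises theorems. Our version of the identity allows a truncated error and a data-dependent weight matrix, so it applies to the Gaussian score and also identifies the covariance output.

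**Techniques.** Lemma D.3 is a standard sieve likelihood expansion (Portnoy, 1988; Barron and Sheu, 1991; Shen, 1997). From YZSW we keep the outline of the point estimator network: pool the features, fit the sieve on a grid, interpolate the fields and solve the query equation. The strip estimate in Lemma E.3, the covering bound and the $\chi^2$ transfer also follow their arguments, and are proved again here. Pooling by attention appears in Zhang (2026), and unrolled iterations in Bai et al. (2023). The iteration in Lemma E.2 is that of Zarantonello (1960). Obtaining products from differences of a smooth activation is classical (Pinkus, 1999).

## B Prior and Transformer architecture

### B.1 Transformer architecture

The code $\xi(q)$ of $q=(k,u)$ lists the constant $1$, the indicators $1\{j=k\}$ of the families, and one argument $u_j\in\mathcal U_j$ per family. Here $u_k=u$, and the other $u_j$ are fixed defaults. The input $H\in\mathbb R^{(n+1)\times d_e}$ has observation rows $((1,Z_i^\top)\mathsf E_o,1,0)$ and a query row $((\xi(q)^\top,n/n_{\max})\mathsf E_q,0,1)$, where $n_{\max}$ is the largest sample size.

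Each of the $L$ blocks applies

$$H\mapsto H+\operatorname{softmax}\{H\mathsf Q(H\mathsf K)^\top/\sqrt{d_e}+\mathsf M\}H\mathsf V$$

and then maps each row $h$ to $h+\mathrm{GELU}(h\mathsf U_1+\mathsf c_1)\mathsf U_2+\mathsf c_2$. There are $d_f$ hidden units, and $\mathrm{GELU}(x)=x\Phi(x)$ with $\Phi$ the standard normal distribution function. The fixed masks $\mathsf M$ have entries $0$ or $-\infty$, hide no row entirely, and leave the observations visible to the query row.

Two affine functions of the final query row give a vector and a square matrix of dimension $\max_kd_k$, of which family $k$ retains a fixed set of $d_k$ coordinates. The vector is projected onto the ball of a fixed radius $C_\beta\ge\sup_{P,q}\|\beta_q(P)\|$. The matrix is symmetrised and its eigenvalues are clipped to $[v_-,v_+]$. These operations are nonexpansive. All weights range over $[-W,W]$.

### B.2 Pretraining prior

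Write $Z=(X_1,\dots,X_d,D)$. Under a reference law $P_0$ the coordinates are independent, each $X_l$ is standard normal or uniform on $[0,1]$, and $D$ is uniform on a finite Euclidean set $\mathcal Z_D$. Let $x_l=\Phi(X_l)$ in the normal case and $x_l=X_l$ otherwise. We regard functions of $Z$ as functions of $(x,D)$.

Let $\varphi_0=1$, $\varphi_{2j-1}(t)=\sqrt2\cos2\pi jt$ and $\varphi_{2j}(t)=\sqrt2\sin2\pi jt$. The sequence $b_0=1,b_1,\dots$ lists the products $\chi(D)\prod_l\varphi_{r_l}(x_l)$ in nondecreasing order of $\|r\|_\infty$, with $\chi$ in an orthonormal basis on $\mathcal Z_D$ that contains $1$. It is an orthonormal basis of $L_2(P_0)$, bounded by a constant $C_\infty$. The vector $b=(b_1,\dots,b_K)^\top$ involves frequencies at most $K^{1/d}$.

The model $\mathcal P$ consists of the laws whose density $p=dP/dP_0$ satisfies $c_0<\operatorname{ess\,inf}p\le\operatorname{ess\,sup}p<C_0$, for fixed $0<c_0\le e^{-2(B+2)C_\infty}$ and $C_0\ge e^{(B+2)C_\infty}$, where $B>0$. For quantile queries, $p$ is also continuous in the outcome. The norms of $L_2(P)$, $P\in\mathcal P$, are uniformly equivalent to the norm $\|\cdot\|_2$ of $L_2(P_0)$. We metrise $\mathcal P$ by $\|p-p'\|_\infty$.

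Each $P\in\mathcal P$ has a unique form $P_{\theta,g}$, with density $p_{\theta,g}\propto\exp(\theta^\top b+g)$ and $g$ orthogonal to $b_0,\dots,b_K$. Write $P_\theta=P_{\theta,0}$ and $p_\theta=\exp\{\theta^\top b-\Lambda(\theta)\}$, and define $P_\theta$ likewise for $\theta\in\ell_1$. If $g$ is zero or the remainder of a member of $\mathcal P$, then $P_{\theta,g}\in\mathcal P$ whenever $\|\theta\|_1+\|g\|_\infty/C_\infty<B+2$. Set

$$\Theta=\{\theta\in\mathbb R^K:\|\theta\|_1\le B\},\qquad\Theta^+=\{\theta\in\mathbb R^K:\|\theta\|_1\le B+1\}.$$

For fixed $a>1$ and $\sigma>0$, let $\gamma$ be the density of $\bigotimes_{j\le K}\mathcal N(0,\sigma^2j^{-2a})$. The sieve prior $\pi_K$ is this law conditioned on $\Theta$.

## C Assumptions

Constants $c,C>0$ do not depend on $N$ or $K$ and may change between occurrences.

**(A1)** For all $K$, $P\in\mathcal P$ and $q\in\mathcal Q$:

- (i) $\beta_q$ is pathwise differentiable at $P$, and $\|\beta_q(P_0)\|+\|\psi_{P,q}\|_2\le C$.
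- (ii) The Jacobian $\dot\beta_q(\theta)$ of $\theta\mapsto\beta_q(P_\theta)$ is $C\sqrt K$-Lipschitz on $\Theta^+$ in operator norm.
- (iii) The map $(P,q)\mapsto\psi_{P,q}\in L_2(P_0)$ is continuous.
- (iv) Each family has a representation as in Definition C.1.

**(A2)** $v_-I\preceq V_q^\star(P)\preceq v_+I$ for $\pi$-almost every $(P,q)$.

**(A3)** On the support of $\pi_P$, we have $\theta\in\Theta$, and $\sqrt N\|g\|_2+\|g\|_\infty\to0$ uniformly.

**(A4)** Given $g$, the vector $\theta$ has a density $w(\cdot\mid g)\in[c,C]$ relative to $\pi_K$, and $\log w(\cdot\mid g)$ is $L_N$-Lipschitz on $\Theta$, where $L_N=o(\sqrt N)$.

**(A5)** $\chi^2(\nu\,\|\,\pi)\le C$.

**Definition C.1 (Integral representation).** An *elementary map* is a finite composition of affine maps, products, reciprocals of inputs bounded away from zero, and univariate functions analytic near a compact interval that contains their inputs.

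*Fields* are generated from the periodic functions $x\mapsto\exp\{\theta^\top b(x,\delta)\}$, $\delta\in\mathcal Z_D$, by finitely many of these operations:

- sums, products, and quotients with denominators at least $c$ in modulus;
- constant extensions $(t,x)\mapsto h(x)$;
- integrals $\int\omega(t)h(t,\cdot)\,dt$ over a unit cube, with $\omega\in L_1$.

Family $k$ has an *integral representation* if, for all $\theta\in\Theta^+$ and $u\in\mathcal U_k$,

$$\beta_{(k,u)}(P_\theta)=G_k(v,u)\quad\text{for a root }v\in\mathcal B_k\text{ of }F_k(\theta,v,u)=0.$$

Here $\mathcal B_k$ is a compact box and $G_k$ is elementary. The map $F_k$ is elementary in $(v,u)$ and in finitely many point values and rectangle integrals of fields. The points and corners lie in the unit cube and are elementary in $(v,u)$. On $\mathcal B_k$, the square matrix $\partial_vF_k$ has norm at most $C$ and symmetric part at least $cI$. The operations, weights, box and constants do not depend on $K$.

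We record three consequences. First, integrating (A1)(i) along mixtures shows that $\beta_q$ is Lipschitz in $\|p-p'\|_2$, and hence bounded. Also $\|p_{\theta,g}-p_\theta\|_r\lesssim\|g\|_r$ for $r=2,\infty$. So, uniformly over the support of $\pi_P$,

$$\|\beta_q(P)-\beta_q(P_\theta)\|\lesssim\|p-p_\theta\|_2=o(N^{-1/2}),\qquad\|p-p_\theta\|_\infty=o(1).\tag{C.1}$$

Second, $\int_\Theta\gamma\ge c$. Indeed, as $\sum j^{-a}<\infty$, there is a fixed $j_0$ such that $\sum_{j>j_0}|\theta_j|\le B/2$ with $\gamma$-probability at least $1/2$. The independent event $\sum_{j\le j_0}|\theta_j|\le B/2$ has positive probability. Therefore the Lebesgue density $\rho$ of $\theta$ given $g$ satisfies

$$\rho\le C\gamma.\tag{C.2}$$

Third, by (A5), the Cauchy–Schwarz inequality and $\pi_n(N)\ge c$, any event $\mathcal A$ determined by $\mathcal T$ and an independent task satisfies

$$\Pr\nolimits_\nu(\mathcal A)\le C\Pr(\mathcal A\mid n=N)^{1/2}\le C\Pr(\mathcal A)^{1/2}.\tag{C.3}$$

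## D Proofs for Section 3.1

The two proofs rest on the three lemmas of Section D.3.

### D.1 Proof of Theorem 1

We apply the information identity of Lemma D.2 twice and complete a square. The condition $\bar R(f)=O(1)$ is equivalent to $E\|\bar U_f\|^2=O(1)$, so the lemma gives

$$E(\bar U_f^\top A\Delta)=E\operatorname{tr}(AV)+o(1).$$

Now keep the same $A$, but apply the lemma to the estimator $\tilde\beta$ of Lemma D.3. Its truncated error is $\Delta+o(1)$ in mean square by Lemma D.1(ii). Hence

$$E(\Delta^\top A\Delta)=E\operatorname{tr}(AV)+o(1).$$

Substituting both relations into

$$\bar U_f^\top A\bar U_f=(\bar U_f-\Delta)^\top A(\bar U_f-\Delta)+2\bar U_f^\top A\Delta-\Delta^\top A\Delta$$

proves (3.2).

The first integrand in (3.2) is comparable to $\|\bar U_f-\Delta\|^2$. The second is $\sum_i(\lambda_i-1-\log\lambda_i)$, where $\lambda_i\in[v_-/v_+,v_+/v_-]$ are the eigenvalues of $A^{1/2}VA^{1/2}$. It is therefore comparable to $\sum_i(\lambda_i-1)^2$, and so to $\|f^V-V\|_F^2$. Either side of the asserted equivalence implies $\bar R(f)=O(1)$, so the equivalence follows. ∎

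### D.2 Proof of Corollary 1

We use only that the posterior mean minimises squared error. Define $m_\pi$ and $S_\pi$ in the same way at every size $n$, and put $U=\sqrt n\{m_\pi-\beta_q(P)\}$. Comparison with $\tilde\beta$ gives $E\|U\|^2\le E\operatorname{tr}V+o(1)$. By $\|U-\bar U\|^2\le\|U\|^2-\|\bar U\|^2$ and Lemma D.2 with $A=I$,

$$E\|U-\bar U\|^2+E\|\bar U-\Delta\|^2\le E\|U\|^2-E\operatorname{tr}V+o(1)\le o(1).$$

Let $\tilde V$ be a bounded symmetric consistent estimator of $V$, from Lemma D.1(iii). Take $A=(S_\pi-\tilde V)/\|S_\pi-\tilde V\|_F$, with $0/0=0$. Since $S_\pi=E(UU^\top\mid\mathcal D_n,q)$, Lemma D.2 yields

$$E\|S_\pi-\tilde V\|_F=E(U^\top AU)-E\operatorname{tr}(A\tilde V)=E(\bar U^\top A\Delta)-E\operatorname{tr}(AV)+o(1)=o(1).$$

Both limits transfer to $\nu$ by (C.3). ∎

### D.3 Technical lemmas for Theorem 1

In this subsection we assume (A1)(i)–(iii), (A3), (A4), (3.1) and $K\to\infty$. Let $\Pi_m$ be the $L_2(P_0)$ projection onto the span of $b_0,\dots,b_m$, and put

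$$\kappa_j=E_{P_0}(\psi b_j),\qquad\Delta_m=\mathbb G_n\Pi_m\psi=\sum_{j=1}^m\kappa_j\mathbb G_nb_j.$$

The $\kappa_j$ are bounded and $E(\mathbb G_nb_j)^4\le C$. Moreover, $E\|\Delta-\Delta_m\|^2\lesssim E\|\psi-\Pi_m\psi\|_2^2$.

**Lemma D.1 (Compactness).**

*(i) $E\|\psi-\psi_{P_\theta,q}\|_2^2\to0$ and $\lim_{m\to\infty}\limsup_NE\|\psi-\Pi_m\psi\|_2^2=0$.*

*(ii) If $E\|U-\Delta\|^2\to0$, then $E\|\bar U-\Delta\|^2\to0$.*

*(iii) Let $\Gamma:\mathcal P\times\mathcal Q\to\mathbb R$ be bounded and continuous. For each $\varepsilon>0$, some fixed polynomial $H$ in $\xi(q)$ and finitely many $\mathbb P_nb_j$ satisfies $\limsup_N\Pr\{|H-\Gamma(P,q)|>\varepsilon\}\le\varepsilon$. In particular, $\Gamma(P,q)$ has a bounded consistent estimator.*

*Proof.* We show that the priors concentrate near one compact set. The set

$$\mathcal C_R=\Big\{\theta\in\ell_1:\|\theta\|_1\le B,\ \sum_jj^{(a-1)/2}|\theta_j|\le R\Big\}$$

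is compact in $\ell_1$, so $\mathcal S_R=\{P_\theta:\theta\in\mathcal C_R\}\times\mathcal Q$ is compact. By (C.2), $E|\theta_j|\lesssim j^{-a}$, and Markov's inequality gives $\Pr(\theta\notin\mathcal C_R)\le C/R$ for all $N$.

A continuous map is uniformly continuous at the points of a compact set. Hence, by (C.1), the values of any continuous map at $(P,q)$ and $(P_\theta,q)$ differ by $o_p(1)$. Also $\Pi_m$ tends to the identity uniformly on the compact image of $\mathcal S_R$ under the EIF map. As the EIFs are bounded in $L_2$, part (i) follows.

Truncation is nonexpansive and $\|\bar x-x\|\le\|x\|^2/M$. Therefore

$$\|\bar U-\Delta\|\le\|U-\Delta\|+2\|\Delta-\Delta_m\|+\|\Delta_m\|^2/M.$$

Taking mean squares and letting first $N$ and then $m$ grow proves (ii).

For (iii), choose $R$ with $C/R\le\varepsilon$. The moments $E_{P_\theta}b_j$ and the coordinates of $\xi(q)$ are continuous and separate the points of $\mathcal S_R$. By the Stone–Weierstrass theorem, a polynomial in finitely many of them is within $\varepsilon/2$ of $\Gamma$ on $\mathcal S_R$. It has the required property because $\mathbb P_nb_j-E_{P_\theta}b_j$ and $\Gamma(P,q)-\Gamma(P_\theta,q)$ are $o_p(1)$. Clipping $H$ and letting $\varepsilon\to0$ slowly gives the estimator. ∎

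**Lemma D.2 (Information identity).** *Let $U=\sqrt n\{t-\beta_q(P)\}$ for a statistic $t$, and suppose that $E\|\bar U\|^2=O(1)$. For every uniformly bounded symmetric matrix statistic $A$,*

$$E(\bar U^\top A\Delta)=E\operatorname{tr}(AV)+o(1).$$

*Proof.* We first show that, for fixed $j\ge1$ and every bounded vector statistic $Y$,

$$E(Y^\top\bar U\,\mathbb G_nb_j)=E\{Y^\top E_P(\psi b_j)\}+o(1).\tag{D.1}$$

Take $N$ so large that $K\ge j$. Condition on $(g,q,n)$, let $\mathcal L=\prod_ip_{\theta,g}(Z_i)$, and let $\partial_j$ differentiate in $\theta_j$ with the data held fixed. The score in this direction is $b_j-E_Pb_j$, so

$$\partial_j\mathcal L=\sqrt n\,(\mathbb G_nb_j)\,\mathcal L,\qquad\partial_jU=-\sqrt n\,E_P(\psi b_j),\qquad\partial_jY=0.$$

The function $\bar U$ is $C\sqrt n$-Lipschitz in $\theta_j$, and has the same derivative as $U$ where $\|U\|<M$. Since $\Pr(\|U\|\ge M)\le E\|\bar U\|^2/M^2\to0$, the two expectations in (D.1) differ by $o(1)$ plus the average over $(g,q,n)$ of

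$$n^{-1/2}\iint\partial_j(Y^\top\bar U\mathcal L)\,\rho(\theta)\,d\theta\,dP_0^{\otimes n}.\tag{D.2}$$

Given the other coordinates $\theta_{-j}$, the coordinate $\theta_j$ ranges over $[-s,s]$, where $s=B-\|\theta_{-j}\|_1$. Integrate by parts on this interval. As $|Y^\top\bar U|\le CM$ and $\int\mathcal L\,dP_0^{\otimes n}=1$ for every $\theta$, the modulus of (D.2) is at most

$$\frac{CM}{\sqrt n}\left[\int\{\rho(s,\theta_{-j})+\rho(-s,\theta_{-j})\}\,d\theta_{-j}+\int_\Theta|\partial_j\rho|\,d\theta\right]\le\frac{CM(j^a+L_N)}{\sqrt n}.$$

The last step uses (C.2) and $|\partial_j\rho|\le(L_N+\sigma^{-2}j^{2a}|\theta_j|)\rho$. The bound vanishes by (3.1), which proves (D.1).

By Hölder's inequality with exponents $(4,2,4)$, relation (D.1) persists when a bounded $o_p(1)$ term, not necessarily a statistic, is added to $Y$. Since $\kappa_j$ is a bounded continuous function of $(P,q)$, Lemma D.1(iii) allows us to take $Y=A\kappa_j$. Summing over $j\le m$ and using $E_P\psi=0$, we obtain

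$$E(\bar U^\top A\Delta_m)=E\operatorname{tr}\big[A\,E_P\{\psi(\Pi_m\psi)^\top\}\big]+o(1).$$

Replacing $\Pi_m\psi$ by $\psi$ changes each side by at most $C(E\|\psi-\Pi_m\psi\|_2^2)^{1/2}$. Lemma D.1(i) completes the proof. ∎

**Lemma D.3 (Moment matching).** *Suppose also that $K^3=o(N)$. The map $\mu(\theta)=E_{P_\theta}b$ is injective on $\Theta^+$. Put $\tilde\beta=\beta_q(P_{\hat\theta})$ if $\mathbb P_nb=\mu(\hat\theta)$ for some $\hat\theta\in\Theta^+$, and $\tilde\beta=0$ otherwise. The second case has probability $o(N^{-2})$, and*

$$E\|\sqrt n\{\tilde\beta-\beta_q(P)\}-\Delta\|^2\to0.$$

*Proof.* We linearise $\mu=\nabla\Lambda$ and the estimand. On $\Theta^+$, the matrix $\Sigma(\theta)=\nabla^2\Lambda(\theta)=\operatorname{Cov}_{P_\theta}(b)$ lies between $cI$ and $CI$, by orthonormality and the density bounds. This gives injectivity. The derivatives of $\Sigma$ are third central moments and $|v^\top b|\le C\sqrt K\|v\|$, so $\Sigma$ is $C\sqrt K$-Lipschitz.

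Let $e=\mathbb P_nb-\mu(\theta)$. Its mean given $P$ has norm $o(N^{-1/2})$, by Bessel's inequality and (C.1). Its coordinates are averages of bounded variables, so $E\|e\|^r\le C_r(K/N)^{r/2}$ for $r\ge2$. Taking $r=12$, we see that $\mathcal E=\{\|e\|<c/\sqrt K\}$ fails with probability $O\{(K^2/N)^6\}=o(N^{-2})$.

The ball $\|t-\theta\|\le K^{-1/2}$ lies in $\Theta^+$, and on it

$$(t-\theta)^\top\{\mu(t)-\mathbb P_nb\}\ge c\|t-\theta\|^2-\|e\|\|t-\theta\|.$$

On $\mathcal E$ the right side is positive at the boundary. The minimiser $\hat\theta$ of $\Lambda(t)-t^\top\mathbb P_nb$ over the ball is then interior, so $\mu(\hat\theta)=\mathbb P_nb$ and $\|\hat\theta-\theta\|\le\|e\|/c$. Taylor expansion of $\mu$ and (A1)(ii) give

$$\tilde\beta-\beta_q(P_\theta)=\dot\beta_q(\theta)\Sigma(\theta)^{-1}e+\mathrm{rem},\qquad\|\mathrm{rem}\|\le C\sqrt K\|e\|^2\quad\text{on }\mathcal E.$$

Off $\mathcal E$ we have $\|\mathrm{rem}\|\le C(1+\|e\|)$, because $\dot\beta_q(\theta)=E_{P_\theta}(\psi_{P_\theta,q}b^\top)$ has bounded norm. Hence

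$$NE\|\mathrm{rem}\|^2\lesssim K^3/N+N\Pr(\mathcal E^c)^{1/2}\to0.$$

The linear term is $\mathbb P_n\tilde\psi$, where $\tilde\psi=\dot\beta_q(\theta)\Sigma(\theta)^{-1}\{b-\mu(\theta)\}$ is the $L_2(P_\theta)$ projection of $\psi_{P_\theta,q}$ onto the span of $b_0,\dots,b_K$. By (C.1), both $E_P\tilde\psi$ and $\beta_q(P)-\beta_q(P_\theta)$ are $o(N^{-1/2})$. So $\sqrt n\{\tilde\beta-\beta_q(P)\}=\mathbb G_n\tilde\psi+o(1)$ in mean square. Finally, the projection property gives

$$\|\tilde\psi-\psi\|_2\lesssim\|\psi-\psi_{P_\theta,q}\|_2+\|\psi-\Pi_K\psi\|_2,$$

which vanishes in mean square by Lemma D.1(i). ∎

## E Proofs for Section 3.2

### E.1 Proof of Theorem 2

A *network* is a composition of affine maps separated by entrywise GELU maps. A quantity is *polynomially bounded* if it is at most $N^C$ in modulus. The next definition keeps track of all approximation errors.

**Definition E.1.** A sequence of maps $\Psi$, with domains $\mathcal X$, is *computable in depth $\tau$ and width $m$* if for every $s>0$ there is $s'$ with the following property. For large $N$, some network $\hat\Psi$ of depth at most $s'\tau$, width at most $s'm$ and weights at most $N^{s'}$ satisfies

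$$\|\hat\Psi(x')-\Psi(x)\|_\infty\le N^{-s}\quad\text{whenever }x\in\mathcal X\text{ and }\|x'-x\|_\infty\le N^{-s'}.$$

When no width is mentioned, it is $d_N=K\log^dN$.

A fixed number of computable maps can be composed, by taking the input tolerance of each as the accuracy of the preceding one. Maps can run in parallel, with widths adding, and $x=\mathrm{GELU}(x)-\mathrm{GELU}(-x)$ carries values forward exactly. Finally, a map is computable if, for each $s$, it is uniformly within $O(N^{-s})$ of a map computable in the same depth and width.

*Proof of Theorem 2.* We compute $\tilde\beta$ by solving two strongly monotone equations, using the lemmas of Section E.2, and take the covariance output from Lemma D.1.

**Step 1: The map $\mu(\theta)\mapsto\theta$, for $\theta\in\Theta^+$.** Fix $s$. By Lemma E.3(i), choose a grid of odd order $J\asymp K^{1/d}\log N$ with $\|p_\theta-\mathcal I_Jp_\theta\|_\infty\le N^{-s}$ for all $\theta\in\Theta^+$. Let $Q$ be the uniform law on the product of this grid and $\mathcal Z_D$. It agrees with $P_0$ on products of two trigonometric polynomials of degree below $J/2$. In particular, $\tilde b=(1,b^\top)^\top$ is orthonormal under $Q$.

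We have $\log p_\theta=\eta_\theta^\top\tilde b\in[-R,R]$, where $\eta_\theta=(-\Lambda(\theta),\theta^\top)^\top$ and $R=2C_\infty(B+1)$. Let $[t]$ denote $t$ clipped to $[-R,R]$, and define

$$\phi(t)=e^{[t]}+t-[t],\qquad F(y,\eta)=E_Q\{\phi(\eta^\top\tilde b)\tilde b\}-(1,y^\top)^\top.$$

The slopes of $\phi$ lie in $[e^{-R},e^R]$. By orthonormality, $F(y,\cdot)$ therefore satisfies (E.1) on all of $\mathbb R^{K+1}$. It is the gradient of a strongly convex function, so it has a unique root. As $\phi(\eta_\theta^\top\tilde b)=p_\theta$, Bessel's inequality gives

$$\|F(\mu(\theta),\eta_\theta)\|=\|E_{P_0}\{(\mathcal I_Jp_\theta-p_\theta)\tilde b\}\|\le N^{-s}.$$

The root at $y=\mu(\theta)$ is thus within $e^RN^{-s}$ of $\eta_\theta$, and lies in a cube $[-C,C]^{K+1}$. The map $F$ consists of affine maps and $O(d_N)$ parallel copies of $\phi$, so it is computable in depth $\log N$ by Lemma E.1. By Lemma E.2, and since $s$ was arbitrary, $\mu(\theta)\mapsto\theta$ is computable in depth $\log^2N$.

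**Step 2: The map $(\theta,\xi(q))\mapsto\beta_q(P_\theta)$.** By Lemmas E.1 and E.3(ii), each $F_k$ and $G_k$ is computable in depth $\log N$. The bounds on $\partial_vF_k$ imply (E.1), so Lemma E.2 computes the root in depth $\log^2N$. Evaluate all families in parallel at their arguments $u_j$, multiply by the indicators $1\{j=k\}$, and add. Composing with Step 1, we obtain a network that returns $\tilde\beta$ to accuracy $1/N$ from an $N^{-s'}$-approximation of $\mathbb P_nb$, whenever $\mathbb P_nb\in\mu(\Theta^+)$.

**Step 3: Assembly.** A block with $\mathsf V=0$ implements one network layer on each row, since two extra hidden units per coordinate cancel the residual connection. Embed $Z_i$ in row $i$. Embed $\xi(q)$ and a fixed dummy observation in the query row. By Lemma E.1, the first $O(\log N)$ blocks compute $b$ on each row to accuracy $N^{-s'}/2$.

Using the two flag coordinates, the next head gives the query row logit $N$ on each observation and logit $0$ on itself. It thus writes $\mathbb P_nb$ into spare coordinates with error at most $N^{-s'}/2+Ce^{-N}$. Later blocks run the network of Step 2, and unused weights are zero. All sizes fit (2.2) when $C_*$ is large.

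The readout gives $f^{\circ\beta}=\tilde\beta+O(1/N)$ outside an event of probability $o(N^{-2})$, and both estimators are bounded. Hence $E\|U_{f^\circ}-\Delta\|^2\to0$ by Lemma D.3.

**Step 4: The covariance.** The entries of $V_q^\star(P)$, padded with zeros to a common dimension, are bounded and continuous by (A1). For each $\varepsilon$, Lemma D.1(iii) supplies fixed polynomials that estimate them. By Lemma E.1(i), one network independent of $N$ approximates these polynomials within $\varepsilon$ near the bounded range of their inputs. Run it alongside Step 2, letting $\varepsilon\to0$ so slowly that it uses at most $K$ moments and its size and weights are at most $\log N$. For sufficiently slow decay, its output is $V+o_p(1)$. The readout is nonexpansive and bounded, and fixes $V$ by (A2). Therefore $E\|f^{\circ V}-V\|_F^2\to0$. ∎

### E.2 Technical lemmas for Theorem 2

**Lemma E.1 (Elementary functions).**

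*(i) Affine maps with polynomially bounded coefficients, clipping to a polynomially bounded interval, and the product of two polynomially bounded numbers are computable in depth $1$, with width equal to their dimension.*

*(ii) Elementary maps on bounded domains, $\Phi$ on $\mathbb R$, and $t\mapsto e^{\mathrm it}$ for polynomially bounded $t$ are computable in depth $\log N$ and width $1$. The feature map $b$ is computable in depth $\log N$ and width $K$.*

*Proof.* For all real $x$ and $\lambda\ge1$,

$$\frac{\mathrm{GELU}(\lambda x)}{\lambda}=x_++O(\lambda^{-1}),\qquad\sqrt{\frac\pi2}\,\lambda^2\Big\{\mathrm{GELU}\Big(\frac x\lambda\Big)+\mathrm{GELU}\Big(-\frac x\lambda\Big)\Big\}=x^2+O\Big(\frac{x^4}{\lambda^2}\Big).$$

Take $\lambda$ to be a large power of $N$. Clipping is an affine combination of two positive parts, and $4xy=(x+y)^2-(x-y)^2$. All the maps in (i) have polynomially bounded Lipschitz constants, which gives the input tolerance.

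For (ii), let $h$ be analytic and polynomially bounded on a fixed complex neighbourhood of $[-1,1]$. Its $j$th Chebyshev coefficient is at most $2\varrho^{-j}\sup|h|$ in modulus, for a fixed $\varrho>1$ (Trefethen, 2013, Theorem 8.1). The $j$th Chebyshev polynomial has coefficients at most $3^j$ in modulus. So $h$ is within $N^{-s}$ of a polynomial of degree $O(\log N)$ with polynomially bounded coefficients. Evaluate it by Horner's rule, using (i). Each step at most doubles the inherited error, so input and product errors grow only by a polynomial factor. Thus $h$ is computable in depth $\log N$ and width $1$. This covers elementary maps, with reciprocals written as $y\cdot(y^2)^{-1}$.

For $\Phi$, clip the input at $\pm y_N$, where $y_N=(2s\log N)^{1/2}$, at a cost of at most $N^{-s}$. The entire function $t\mapsto\Phi(y_Nt)$ is polynomially bounded on $|t|\le2$, so the preceding argument applies.

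For $e^{\mathrm it}$, choose $r=O(\log N)$ with $|t|\le2^r$, compute $e^{\mathrm it/2^r}$ as a real pair, and square $r$ times. Each squaring at most triples a small inherited error, so the amplification is again polynomial.

Each $b_j$ is a fixed number of compositions and products of these functions and of $\chi(D)$. The latter agrees with a polynomial on the finite set $\mathcal Z_D$. ∎

**Lemma E.2 (Roots).** *Let $\mathcal B\subset[-C,C]^m$ be a closed box, with $m=O(d_N)$. Suppose that $F$ is computable in depth $\log N$ on $\mathcal X\times\mathcal B$, that $F(x,\cdot)$ has a root $v(x)\in\mathcal B$, and that*

$$(v-v')^\top\{F(x,v)-F(x,v')\}\ge c\|v-v'\|^2,\qquad\|F(x,v)-F(x,v')\|\le C\|v-v'\|\tag{E.1}$$

*for all $v,v'\in\mathcal B$. Then $x\mapsto v(x)$ is computable in depth $\log^2N$.*

*Proof.* Let $[v]$ be the coordinatewise clipping of $v$ to $\mathcal B$. By (E.1), the map

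$$v\mapsto[v]-cC^{-2}F(x,[v])$$

is a contraction of $\mathbb R^m$, with factor $\varrho=(1-c^2/C^2)^{1/2}$ and fixed point $v(x)$. It is computable in depth $\log N$ on all of $\mathcal X\times\mathbb R^m$. Iterate a network of accuracy $N^{-s}$ from $v=0$, carrying the perturbed input $x'$ unchanged. After $r$ steps the error is at most $\varrho^rC\sqrt m+\sqrt mN^{-s}/(1-\varrho)$. Since $m\lesssim N$ and $s$ is arbitrary, $r=O(\log N)$ steps suffice. ∎

By induction on its construction, a field is periodic and depends only on its last $d$ coordinates, or on all of them if it has fewer. For odd $J$, the *grid of order $J$* has nodes $0,1/J,\dots,(J-1)/J$ in each of these coordinates. Let $\mathcal I_J$ denote trigonometric interpolation on it. If $J=O(K^{1/d}\log N)$, the grid has $O(d_N)$ points.

**Lemma E.3 (Fields).** *Let $h$ be a field, with $\theta\in\Theta^+$.*

*(i) Uniformly in $\theta$, $\|h\|_\infty\le C$ and $\|h-\mathcal I_Jh\|_\infty\le CK\exp(-cJK^{-1/d})$.*

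*(ii) The maps $(\theta,x)\mapsto h(x)$ and $(\theta,x^-,x^+)\mapsto\int_{[x^-,x^+]}h$, with points in the unit cube, are computable in depth $\log N$.*

*Proof.* We claim that $h$ has a bounded analytic extension to a strip $\|\operatorname{Im}x\|_\infty<cK^{-1/d}$. This holds for $\exp(\theta^\top b)$, because $\|\theta\|_1\le B+1$ and the frequencies are at most $K^{1/d}$. It is preserved by sums, products, extensions and integration against $\omega\in L_1$. For a quotient, Cauchy's estimate bounds the gradient of the denominator by $CK^{1/d}$ on half the strip. The denominator therefore stays away from zero on a strip narrower by a constant factor. This proves the claim.

Shifting contours now bounds the Fourier coefficient of index $r$ by $C\exp(-c\|r\|_1K^{-1/d})$. The interpolation error is at most twice the sum of these bounds over $\|r\|_\infty>J/2$, which gives (i).

Next, the values of $h$ on any grid of order $O(K^{1/d}\log N)$ are computable from $\theta$ in depth $\log N$. We argue by induction on the construction of $h$. Extensions only copy values, and Lemma E.1 handles the generators, sums, products and quotients node by node. For $h=\int\omega(t)h_1(t,\cdot)\,dt$, replace $h_1$ by $\mathcal I_{J'}h_1$. By (i), this costs at most $N^{-s}$ for a suitable $J'=O(K^{1/d}\log N)$. The result is linear, with bounded coefficients, in the values of $h_1$ on the grid of order $J'$.

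Finally, replace $h$ by its interpolant $\sum_r\tilde h_re^{2\pi\mathrm ir^\top x}$, again at a cost of at most $N^{-s}$. It has $O(d_N)$ terms, and the $\tilde h_r$ are linear in the grid values. The integral of an exponential over a rectangle is a product of factors of the forms

$$x_l^+-x_l^-\qquad\text{and}\qquad\frac{e^{2\pi\mathrm ir_lx_l^+}-e^{2\pi\mathrm ir_lx_l^-}}{2\pi\mathrm ir_l}.$$

Lemma E.1 computes all terms in parallel, which proves (ii). ∎

### E.3 Proof of Theorem 3

We show that $\hat f$ reaches $R^\star$ and apply Theorem 1. Put $\mathcal H=K^2\log^{2d+7}N$. Since $\mathcal H=o(T)$, we can choose $M$ satisfying (3.1) and $M^4\mathcal H=o(T)$. Let $\bar R_T(f)$ be the average of $\bar\ell_f$ over $\mathcal T$.

**Step 1: Uniform convergence.** Consider a task with $\max_i\|Z_i\|_\infty\le N$. Softmax rows are probability vectors and $|\mathrm{GELU}(x)|\le|x|$, so all entries after $l$ blocks are at most $N^{C(l+1)}$ in modulus. Softmax and GELU are Lipschitz, so on such inputs each block is $N^{CL}$-Lipschitz jointly in its input and weights. Composing the blocks, the readout and the loss shows that $\bar\ell_f$ is $N^{CL^2}$-Lipschitz in the weights.

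A grid in weight space therefore approximates every $\bar\ell_f$ within $1/N$ on these tasks, and has log-cardinality

$$O(K^2\log^{2d+2}N\cdot L^2\log N)=O(\mathcal H).$$

The other tasks have probability $O(Ne^{-N^2/2})$, since $p\le C_0$. As $|\bar\ell_f|\le CM^2$, Hoeffding's inequality and a union bound over the grid, with Markov's inequality for the proportion of other tasks, give

$$\sup_{f\in\mathcal F_{\rm TF}}|\bar R_T(f)-\bar R(f)|=O_p\big(M^2\sqrt{\mathcal H/T}+N^{-1}+M^2Ne^{-N^2/2}\big)=o_p(1).\tag{E.2}$$

**Step 2: The risk of $\hat f$.** Let $f^\circ$ be as in Theorem 2. By Lemma D.1(ii), both $U_{f^\circ}$ and $\bar U_{f^\circ}$ equal $\Delta+o(1)$ in mean square. Hence the nonnegative variable $\ell_{f^\circ}-\bar\ell_{f^\circ}$ has mean $o(1)$, and $\bar R(f^\circ)\le R^\star+o(1)$ by Theorem 1. Using $\bar\ell\le\ell$, (2.3), Markov's inequality and (E.2) in turn, we find

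$$\bar R_T(\hat f)\le\hat R_T(\hat f)\le\hat R_T(f^\circ)+\epsilon_{\rm opt}=\bar R_T(f^\circ)+o_p(1)\le R^\star+o_p(1).$$

By (E.2) again, there are constants $\delta_N\to0$ such that, with probability tending to one, $\hat f$ belongs to

$$\mathcal G_N=\{f\in\mathcal F_{\rm TF}:\bar R(f)\le R^\star+\delta_N\}.$$

**Step 3: Efficiency.** Let $\zeta_f=1\wedge(\|U_f-\Delta\|+\|f^V-V\|_F)$. Along every deterministic sequence $f\in\mathcal G_N$, Theorem 1 and the bound $\Pr(U_f\ne\bar U_f)\le E\|\bar U_f\|^2/M^2$ give $E\zeta_f\to0$. Thus $\sup_{f\in\mathcal G_N}E\zeta_f\to0$. A new task is independent of $\mathcal T$, so $\zeta_{\hat f}\to0$ in probability. By (C.3), this proves the first assertion.

**Step 4: Normality and coverage.** Let $n=N$, and let $\varepsilon_N(P,q)$ be the bounded Lipschitz distance between $\mathcal N(0,V)$ and the law of $\Delta$ given $(P,q)$. For fixed $m$, the summands of $\Delta_m$ are uniformly bounded, so the central limit theorem for $\Delta_m$ holds in this distance uniformly in $(P,q)$. Replacing $\Pi_m\psi$ by $\psi$ moves both the law and its Gaussian approximation by at most $C\|\psi-\Pi_m\psi\|_2$. Lemma D.1(i), (C.3) and Step 3 therefore give

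$$\varepsilon_N(P,q)+E(\zeta_{\hat f}\mid P,q,\mathcal T)\to0\quad\text{in }\Pr\nolimits_\nu\text{-probability}.\tag{E.3}$$

Since $\nu\ll\pi$, the bounds in (A2) hold $\nu$-almost surely. Take any sequence of values of $(P,q,\mathcal T)$ that satisfies these bounds and along which the left side of (E.3) vanishes. Every subsequence has a further subsequence on which $k$ is constant and $V\to V_\infty\succ0$. Along it, Slutsky's lemma gives

$$U_{\hat f}\rightsquigarrow\mathcal N(0,V_\infty),\qquad U_{\hat f}^\top\hat V^{-1}U_{\hat f}\rightsquigarrow\chi^2_{d_k}.$$

So the distance in the second assertion and the coverage error in the third tend to zero along every such sequence. By (E.3), both tend to zero in $\Pr_\nu$-probability. ∎
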